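# A short proof of the boundary asymptotics for augmented double autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Li and Zhu showed that the self-weighted Gaussian quasi-maximum likelihood estimator of an augmented double autoregressive model is strongly consistent, and that its limit law is the projection of a normal vector onto a cone determined by the null volatility coefficients. This paper derives both conclusions from one exact identity for the quasi-likelihood. The proof is self-contained and uses neither the Hessian nor a separate bound on the rate of convergence. It also needs a weaker moment condition: without weights, a fourth moment of the data suffices in place of a sixth.

## 1. Introduction

In a double autoregressive (DAR) model, the past observations drive both the conditional mean and the conditional variance (Ling, 2004, 2007). Jiang, Li and Zhu (2020), hereafter JLZ, study the augmented version

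$$
y_t=u+\sum_{i=1}^p\phi_iy_{t-i}+\eta_t\sqrt{\omega+\sum_{j=1}^q\alpha_jy_{t-j}^2},\qquad t\in\mathbb Z. \tag{1.1}
$$

Here $\omega>0$ and $\alpha_j\ge0$. The $\eta_t$ are i.i.d. with mean zero and variance one, and $\eta_t$ is independent of $\mathcal F_{t-1}=\sigma(y_s:s<t)$. Because $\alpha_j$ may vanish, the true parameter may lie on the boundary. The main result of JLZ, their Theorem 2.1, gives the consistency and the limit law of the self-weighted Gaussian quasi-maximum likelihood estimator (S-GQMLE) in this situation. The weights, which go back to Ling (2005), accommodate heavy tails.

Boundary problems are usually treated by approximating the criterion locally by a quadratic function; see Chernoff (1954), Self and Liang (1987), Andrews (1999) and, for GARCH models, Francq and Zakoïan (2007). JLZ take this route. They bound the criterion and its first two derivatives, obtain consistency by the argument of Zhu and Ling (2011), and then follow six steps of Francq and Zakoïan (2007). More recently, Lee, Bhattacharya and Subba Rao (2026) start from the quadratic approximation and describe the resulting limit explicitly. Frederiksen and Vilandt (2026) handle one null coefficient in an asymmetric GARCH model through first-order conditions and local uniform convergence of the Hessian. Convex criteria admit other arguments (Hjort and Pollard, 1993; Brunel, 2025), but the quasi-likelihood of (1.1) is not convex.

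The present paper makes three contributions. First, it replaces the local approximation by an identity that holds on the whole parameter space. The identity writes the criterion as a linear term plus a quadratic form with an explicit matrix, whose expectation is positive semidefinite at every parameter value. One uniform ergodic theorem for this matrix then gives consistency. One further inequality gives the rate and the limit law together.

Second, the proof needs fewer moments. The Hessian contains terms of degree six in the past observations, whereas our matrix contains terms of degree at most four. The theorem therefore holds in cases where the Hessian is not integrable at points arbitrarily close to the true value.

Third, we spell out two conditions that are implicit in the statement of JLZ: identifiability for consistency, and the local shape of the parameter space for the limit law. Neither can be omitted.

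Section 2 states the theorem, Section 3 gives the identity, and Section 4 contains three examples. The theorems are proved in Appendix A and two supporting lemmas in Appendix B. We write $A'$ for the transpose, $\|A\|$ for the Frobenius norm, $\langle x,y\rangle_A=x'Ay$ and $\|x\|_A^2=x'Ax$. Convergence in law is denoted by $\to_{\mathcal L}$, and $C$ is a finite nonrandom constant that may change from line to line.

## 2. Self-weighted Gaussian quasi-maximum likelihood estimation

Put $\phi=(u,\phi_1,\dots,\phi_p)'$, $\alpha=(\omega,\alpha_1,\dots,\alpha_q)'$ and $\theta=(\phi',\alpha')'\in\mathbb R^d$, where $d=p+q+2$. The true value is $\theta_0=(\phi_0',\alpha_0')'$. With $m=\max(p,q)$, let

$$
\mathbf y_{t-1}=(1,y_{t-1},\dots,y_{t-p})',\quad
\mathbf x_{t-1}=(1,y_{t-1}^2,\dots,y_{t-q}^2)',\quad
\mathbf z_{t-1}=(1,y_{t-1}^2,\dots,y_{t-m}^2)'.
$$

Write $h_t(\theta)=\alpha'\mathbf x_{t-1}$ and $h_t=h_t(\theta_0)$. The S-GQMLE $\hat\theta_n$ is any measurable minimizer over $\Theta$ of

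$$
F_n(\theta)=\frac1n\sum_{t=1}^nw_t\ell_t(\theta),\qquad
\ell_t(\theta)=\frac12\left\{\ln h_t(\theta)+\frac{(y_t-\phi'\mathbf y_{t-1})^2}{h_t(\theta)}\right\},
$$

where $w_t=w(y_{t-1},\dots,y_{t-m})$ for a bounded, strictly positive, measurable function $w$. We use four assumptions.

**Assumption 2.1.** The data come from a strictly stationary, ergodic solution of (1.1).

**Assumption 2.2.** $\Theta$ is a compact set containing $\theta_0$, on which $\omega\ge\underline\omega>0$ and $\alpha_1,\dots,\alpha_q\ge0$.

**Assumption 2.3.** $E(w_t\|\mathbf z_{t-1}\|^2)<\infty$.

**Assumption 2.4.** With $\kappa_j=E\eta_t^j$, we have $\kappa_4<\infty$, and

$$
D=\begin{pmatrix}1&\kappa_3/\sqrt2\\ \kappa_3/\sqrt2&(\kappa_4-1)/2\end{pmatrix}
$$

is positive definite.

Assumptions 2.1, 2.2 and 2.4 are those of JLZ. Assumption 2.3 is weaker than their condition $E\{(w_t+w_t^2)(\|\mathbf z_{t-1}\|^2+\|\mathbf z_{t-1}\|^3)\}<\infty$. It always holds for $w_t=(1+\sum_{i=1}^my_{t-i}^4)^{-1}$, and it holds for $w_t=1$ when $Ey_t^4<\infty$.

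The parameter values that give the true conditional mean and variance form the set

$$
\Theta_0=\{\theta\in\Theta:\ \phi'\mathbf y_{t-1}=\phi_0'\mathbf y_{t-1}\text{ and }\alpha'\mathbf x_{t-1}=\alpha_0'\mathbf x_{t-1}\text{ a.s.}\}.
$$

We call $\theta_0$ *identifiable* if $\Theta_0=\{\theta_0\}$. By Lemma B.2, this is automatic unless $\eta_t$ takes only two values, and Assumption 2.4 excludes that case.

Next, define the closed convex cone

$$
\Lambda=\{\lambda\in\mathbb R^d:\ \lambda_{p+2+j}\ge0\text{ for every }j\in\{1,\dots,q\}\text{ with }\alpha_{j0}=0\}.
$$

Assumption 2.2 gives $\Theta-\theta_0\subset\Lambda$. The limit law concerns the case where the null volatility coefficients are the only binding constraints:

$$
\theta_0+\lambda\in\Theta\quad\text{for all sufficiently small }\lambda\in\Lambda. \tag{2.1}
$$

For a rectangular $\Theta$, this says that $\theta_0$ lies on no face other than those of the form $\alpha_j=0$. JLZ use (2.1) in their proof when they appeal to a hypercube contained in $\Theta$.

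Finally, let

$$
\Gamma_t=\begin{pmatrix}\mathbf y_{t-1}/\sqrt{h_t}&0\\0&\mathbf x_{t-1}/(\sqrt2\,h_t)\end{pmatrix},\qquad
J=E(w_t\Gamma_t\Gamma_t'),\qquad \Sigma=E(w_t^2\Gamma_tD\Gamma_t').
$$

**Theorem 2.1.** *Under Assumptions 2.1–2.3, the following statements hold.*

(i) *With probability one, every limit point of $\{\hat\theta_n\}$ lies in $\Theta_0$. Hence $\hat\theta_n\to\theta_0$ a.s. whenever $\theta_0$ is identifiable.*

(ii) *If Assumption 2.4 and (2.1) also hold, then $\theta_0$ is identifiable, $J$ is positive definite, and*

$$
\sqrt n(\hat\theta_n-\theta_0)\to_{\mathcal L}\lambda^\Lambda:=\arg\min_{\lambda\in\Lambda}\|Z-\lambda\|_J,\qquad Z\sim\mathcal N(0,J^{-1}\Sigma J^{-1}).
$$

This is Theorem 2.1 of JLZ under a weaker moment condition, with its two implicit conditions written out. Some condition like (2.1) is needed in (ii). For instance, if $\omega_0=\underline\omega$ and all $\alpha_{j0}>0$, then $\hat\omega_n\ge\omega_0$, whereas $\lambda^\Lambda=Z$ is a nondegenerate centered normal vector. Identifiability is needed in (i), because the same data satisfy (1.1) with any point of $\Theta_0$ as the true value. Example 4.1 shows that it does not follow from Assumptions 2.1–2.3, even in the form used by JLZ.

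For $w_t=1$, the theorem covers the ordinary Gaussian estimator under $Ey_t^4<\infty$. In the model $y_t=\phi_1y_{t-1}+\eta_t(\omega+\alpha_1y_{t-1}^2)^{1/2}$ with normal innovations, Table 1 of JLZ shows that the admissible region grows from

$$
\phi_1^6+15\phi_1^4\alpha_1+45\phi_1^2\alpha_1^2+15\alpha_1^3<1
\qquad\text{to}\qquad
\phi_1^4+6\phi_1^2\alpha_1+3\alpha_1^2<1 .
$$

## 3. An exact quadratic representation

For $r>0$, let

$$
k(r)=\int_0^1\frac{1-s}{1-s+sr}\,ds .
$$

Then $k$ is continuous, $0<k<1$ and $k(1)=1/2$. Evaluating the integral gives

$$
r\ln r=(r-1)+k(r)(r-1)^2. \tag{3.1}
$$

Up to a shift and a factor, $k$ is the function familiar from Bennett's inequality. Put $r_t(\theta)=h_t(\theta)/h_t$ and $e_t=(\eta_t,(\eta_t^2-1)/\sqrt2)'$, and define

$$
M_t(\theta)=\frac{w_t}{h_t(\theta)}
\begin{pmatrix}
\mathbf y_{t-1}\mathbf y_{t-1}' & \eta_t\,\mathbf y_{t-1}\mathbf x_{t-1}'/\sqrt{h_t}\\[3pt]
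\eta_t\,\mathbf x_{t-1}\mathbf y_{t-1}'/\sqrt{h_t} & \{\eta_t^2-1+k(r_t(\theta))\}\,\mathbf x_{t-1}\mathbf x_{t-1}'/h_t
\end{pmatrix},
$$

$$
S_n=\frac1n\sum_{t=1}^nw_t\Gamma_te_t,\qquad H_n(\theta)=\frac1n\sum_{t=1}^nM_t(\theta).
$$

**Theorem 3.1.** *Under Assumption 2.2, for every $n$ and every $\theta\in\Theta$,*

$$
F_n(\theta)-F_n(\theta_0)=-(\theta-\theta_0)'S_n+\tfrac12(\theta-\theta_0)'H_n(\theta)(\theta-\theta_0). \tag{3.2}
$$

The matrix $H_n(\theta)$ agrees with the Hessian of $F_n$ at $\theta_0$, but in general not elsewhere. It does not depend on $\phi$, which is why no term of degree six appears. Moreover, its terms in $\eta_t$ and $\eta_t^2-1$ have mean zero, and what remains is positive semidefinite because $k>0$. Thus (3.2) serves both far from $\theta_0$, for consistency, and near $\theta_0$, for the limit law. Table 1 lists what this removes from the original proof.

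**Table 1.** Ingredients of the two proofs of Theorem 2.1.

| Task | JLZ | This paper |
|---|---|---|
| Uniform integrable bounds | Criterion, gradient and Hessian (their Lemma B.1) | $M_t(\theta)$ only |
| Consistency | Their Lemma B.2 and the argument of Zhu and Ling (2011) | Passage to the limit in (3.2) |
| Quadratic approximation | One-sided Taylor expansion with a remainder estimate | The identity (3.2) |
| Rate and limit law | Two auxiliary projections in a random norm, and steps (ai)–(avi) | One fixed projection, and inequality (A.3) |

The remaining devices are borrowed. Comparing the estimator with a projected score comes from Andrews (1999) and Francq and Zakoïan (2007). The uniform ergodic theorem and the subsequence argument for consistency are classical (Ranga Rao, 1962; Jennrich, 1969). Excluding two-point innovations is a standard way to obtain identifiability in volatility models; see, e.g., Straumann and Mikosch (2006). We give these arguments in full.

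## 4. Three examples

All three examples use $w_t=1$.

**Example 4.1 (identifiability can fail).** Let $p=q=1$, $P(\eta_t=1)=P(\eta_t=-1)=1/2$ and $y_t=\eta_t$. Take $\Theta=[-1,1]^2\times[1/4,2]\times[0,1]$. The data are i.i.d. and bounded, so Assumptions 2.1–2.3 of JLZ hold. Since $y_t^2=1$, equation (1.1) holds with both $(0,0,1,0)'$ and $(0,0,1/2,1/2)'$. No estimator converges to both.

**Example 4.2 (the Hessian need not be integrable).** Keep the same orders and the same $\Theta$. Let $\theta_0=(0,0,1,0)'$, and let $y_t=\eta_t$ have a continuous law with $E\eta_t^4<\infty=E\eta_t^6$. Both parts of Theorem 2.1 apply. However, at $\theta=(0,\phi_1,1,0)'$,

$$
E\frac{\partial^2\ell_t(\theta)}{\partial\alpha_1^2}
=E\Big[y_{t-1}^4\big\{(y_t-\phi_1y_{t-1})^2-\tfrac12\big\}\Big]
=\tfrac12E\eta_t^4+\phi_1^2E\eta_t^6=\infty
$$

for every $\phi_1\ne0$. This case is therefore out of reach of any proof that needs an integrable bound for the Hessian on a neighborhood of $\theta_0$.

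**Example 4.3 (the fourth moment cannot be lowered).** Let $q=2$, $\eta_t\sim\mathcal N(0,1)$ and $y_t=\eta_t(1+cy_{t-2}^2)^{1/2}$, with $c=3^{-1/2}$. A stationary ergodic solution is given by

$$
h_t=\sum_{j\ge0}\prod_{i=1}^j(c\eta_{t-2i}^2).
$$

We have $E(c\eta_t^2)^2=1$, and hence $E(c\eta_t^2)^s<1$ for $1\le s<2$. Minkowski's inequality gives $Eh_t^s<\infty$ for these $s$, while $Eh_t^2\ge\sum_{j\ge0}1=\infty$. So $y_t$ has all moments of order below four, but $Ey_t^4=\infty$.

Since $y_{t-1}$ and $h_t$ are independent, the diagonal entry of $J$ for $\alpha_1$ is $\frac12Ey_{t-1}^4\,Eh_t^{-2}=\infty$. The limit in Theorem 2.1(ii) is then undefined. The possible non-existence of $J$ at the boundary was noted by Francq and Zakoïan (2007).

## Appendix A: Proofs of theorems

Beyond elementary probability, we use three standard facts.

* **Ergodic theorem.** The averages of an integrable, stationary, ergodic sequence converge a.s. to its mean.
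* **Martingale central limit theorem** (Billingsley, 1961, with the Cramér–Wold device). If $\{v_t\}$ is a stationary, ergodic, square-integrable martingale difference sequence in $\mathbb R^d$, then $n^{-1/2}\sum_{t=1}^nv_t\to_{\mathcal L}\mathcal N(0,Ev_tv_t')$.
* **Projection onto a closed convex set.** If $J$ is positive definite, each $z\in\mathbb R^d$ has a unique nearest point $\Pi z\in\Lambda$ in the norm $\|\cdot\|_J$. The map $\Pi$ is continuous, and $\langle z-\Pi z,\lambda-\Pi z\rangle_J\le0$ for $\lambda\in\Lambda$. This inequality is equivalent to

$$
\|\lambda-\Pi z\|_J^2\le\|z-\lambda\|_J^2-\|z-\Pi z\|_J^2,\qquad\lambda\in\Lambda. \tag{A.1}
$$

Theorem 3.1 and the lemmas of Appendix B are proved independently of Theorem 2.1.

### Proof of Theorem 2.1

(i) Let $H(\theta)=EM_t(\theta)$. By Lemma B.1, $H$ is continuous, and almost surely $S_n\to0$ and $H_n\to H$ uniformly on $\Theta$. Fix such a sample path, and suppose that $\hat\theta_n\to\theta_*$ along a subsequence. Since $F_n(\hat\theta_n)\le F_n(\theta_0)$, passing to the limit in (3.2) gives

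$$
(\theta_*-\theta_0)'H(\theta_*)(\theta_*-\theta_0)\le0 .
$$

As $w_t>0$ and $k>0$, formula (B.1) forces $\theta_*\in\Theta_0$. If $\Theta_0=\{\theta_0\}$, compactness of $\Theta$ gives $\hat\theta_n\to\theta_0$.

(ii) Lemma B.2 shows that $\theta_0$ is identifiable, so $\hat\theta_n\to\theta_0$ a.s. Together with (B.1), it also shows that $J=H(\theta_0)$ is positive definite. Set

$$
Z_n=\sqrt n\,J^{-1}S_n,\qquad \pi_n=\Pi Z_n,\qquad \lambda_n=\sqrt n(\hat\theta_n-\theta_0)\in\Lambda .
$$

Lemma B.1(ii) gives $Z_n\to_{\mathcal L}Z$, and hence $\pi_n\to_{\mathcal L}\Pi Z=\lambda^\Lambda$. It remains to prove that $\lambda_n-\pi_n=o_p(1)$.

Since $\pi_n=O_p(1)$, the point $\tilde\theta_n=\theta_0+\pi_n/\sqrt n$ tends to $\theta_0$ in probability. By (2.1), it lies in $\Theta$ with probability tending to one, and we work on that event. By Lemma B.1(i),

$$
\varepsilon_n:=\|J^{-1}\|\max\big\{\|H_n(\hat\theta_n)-J\|,\ \|H_n(\tilde\theta_n)-J\|\big\}=o_p(1).
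$$

For $\theta=\theta_0+\lambda/\sqrt n\in\Theta$, completing the square in (3.2) gives

$$
2n\{F_n(\theta)-F_n(\theta_0)\}=\|Z_n-\lambda\|_J^2-\|Z_n\|_J^2+\lambda'\{H_n(\theta)-J\}\lambda. \tag{A.2}
$$

At $\theta=\hat\theta_n$ and at $\theta=\tilde\theta_n$, the last term is at most $\varepsilon_n\|\lambda\|_J^2$ in absolute value. Apply (A.1), and then (A.2) with $F_n(\hat\theta_n)\le F_n(\tilde\theta_n)$:

$$
\begin{aligned}
\|\lambda_n-\pi_n\|_J^2
&\le\|Z_n-\lambda_n\|_J^2-\|Z_n-\pi_n\|_J^2\\
&\le\varepsilon_n\big(\|\pi_n\|_J^2+\|\lambda_n\|_J^2\big)
\le\varepsilon_n\big(3\|\pi_n\|_J^2+2\|\lambda_n-\pi_n\|_J^2\big).
\end{aligned} \tag{A.3}
$$

With probability tending to one, $\varepsilon_n\le1/4$, and then $\|\lambda_n-\pi_n\|_J^2\le6\varepsilon_n\|\pi_n\|_J^2=o_p(1)$. Slutsky's lemma finishes the proof. $\square$

### Proof of Theorem 3.1

Fix $t$, and write

$$
\eta=\eta_t,\qquad a=\frac{(\phi-\phi_0)'\mathbf y_{t-1}}{\sqrt{h_t}},\qquad b=\frac{(\alpha-\alpha_0)'\mathbf x_{t-1}}{h_t},\qquad r=r_t(\theta)=1+b>0 .
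$$

Since $y_t-\phi'\mathbf y_{t-1}=\sqrt{h_t}\,(\eta-a)$,

$$
2\{\ell_t(\theta)-\ell_t(\theta_0)\}=\ln r+\frac{(\eta-a)^2}{r}-\eta^2 .
$$

From (3.1) and $1/r=1-b/r=1-b+b^2/r$, we get

$$
\ln r=b+\frac{\{k(r)-1\}b^2}{r},\qquad
\frac{(\eta-a)^2}{r}-\eta^2=-2\eta a-\eta^2b+\frac{(a+\eta b)^2}{r}.
$$

Adding these,

$$
2\{\ell_t(\theta)-\ell_t(\theta_0)\}=-\{2\eta a+(\eta^2-1)b\}+\frac{a^2+2\eta ab+\{\eta^2-1+k(r)\}b^2}{r}.
$$

The first term on the right equals $-2(\theta-\theta_0)'\Gamma_te_t$. Because $rh_t=h_t(\theta)$, the second term multiplied by $w_t$ equals $(\theta-\theta_0)'M_t(\theta)(\theta-\theta_0)$. Multiplying by $w_t/2$ and averaging over $t$ gives (3.2). $\square$

## Appendix B: Lemmas

**Lemma B.1.** *Under Assumptions 2.1–2.3, the following statements hold.*

(i) *The function $H(\theta)=EM_t(\theta)$ is finite and continuous on $\Theta$, $H(\theta_0)=J$, and $\sup_{\theta\in\Theta}\|H_n(\theta)-H(\theta)\|\to0$ a.s. For $c=(c_1',c_2')'\in\mathbb R^{p+1}\times\mathbb R^{q+1}$,*

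$$
c'H(\theta)c=E\left[\frac{w_t}{h_t(\theta)}\left\{(c_1'\mathbf y_{t-1})^2+k(r_t(\theta))\frac{(c_2'\mathbf x_{t-1})^2}{h_t}\right\}\right]. \tag{B.1}
$$

(ii) *$S_n\to0$ a.s. If $\kappa_4<\infty$, then $\Sigma$ is finite and $\sqrt n\,S_n\to_{\mathcal L}\mathcal N(0,\Sigma)$.*

*Proof.* Since $\eta_t=(y_t-\phi_0'\mathbf y_{t-1})/\sqrt{h_t}$, every summand below is a fixed measurable function of $(y_t,\dots,y_{t-m})$. The summands therefore form stationary ergodic sequences. We also have $h_t(\theta)\ge\underline\omega$ on $\Theta$, $\|\mathbf z_{t-1}\|\ge1$, and $\|\mathbf y_{t-1}\|+\|\mathbf x_{t-1}\|\le C\|\mathbf z_{t-1}\|$.

(i) These bounds and $0<k<1$ give

$$
\sup_{\theta\in\Theta}\|M_t(\theta)\|\le C(1+\eta_t^2)\,w_t\|\mathbf z_{t-1}\|^2 .
$$

The right side is integrable by independence and Assumption 2.3. Conditioning on $\mathcal F_{t-1}$ removes the terms of $M_t(\theta)$ in $\eta_t$ and $\eta_t^2-1$. This proves (B.1) and, since $k(1)=1/2$, also $H(\theta_0)=J$.

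Let

$$
\Delta_t(\rho)=\sup\{\|M_t(\theta)-M_t(\vartheta)\|:\ \theta,\vartheta\in\Theta,\ \|\theta-\vartheta\|\le\rho\}.
$$

As $M_t$ is continuous on the compact set $\Theta$, dominated convergence gives $E\Delta_t(\rho)\to0$ as $\rho\to0$. In particular, $H$ is continuous. For a finite $\rho$-net $N\subset\Theta$,

$$
\sup_\Theta\|H_n-H\|\le\max_N\|H_n-H\|+\frac1n\sum_{t=1}^n\Delta_t(\rho)+E\Delta_1(\rho).
$$

By the ergodic theorem, the right side tends a.s. to $2E\Delta_1(\rho)$. Letting $\rho\to0$ along a sequence proves the uniform convergence.

(ii) The vector $v_t=w_t\Gamma_te_t$ is $\mathcal F_t$-measurable and satisfies $\|v_t\|\le Cw_t\|\mathbf z_{t-1}\|\,\|e_t\|$. It is thus integrable, and $E(v_t\mid\mathcal F_{t-1})=0$ because $Ee_t=0$. The ergodic theorem gives $S_n\to0$ a.s.

If $\kappa_4<\infty$, then $Ee_te_t'=D$. Since $w$ is bounded, Assumption 2.3 makes $v_t$ square-integrable, with $Ev_tv_t'=\Sigma$. The martingale central limit theorem now applies. $\square$

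**Lemma B.2.** *Under Assumption 2.1, the following statements hold.*

(i) *If $c'\mathbf y_{t-1}=0$ a.s., then $c=0$.*

(ii) *If $c'\mathbf x_{t-1}=0$ a.s. and the law of $\eta_t$ is not concentrated on two points, then $c=0$.*

(iii) *Under Assumption 2.4, the law of $\eta_t$ is not concentrated on two points.*

*Proof.* Take $j=1$ in (i) and $j=2$ in (ii), and suppose that $c\ne0$. The first entry of each regressor vector is $1$, so the relation must involve a lag. Solve for the most recent lag that occurs, and shift time by stationarity. This gives

$$
y_t^j=(\phi_0'\mathbf y_{t-1}+\eta_t\sqrt{h_t})^j=V\quad\text{a.s.}
$$

for some $\mathcal F_{t-1}$-measurable $V$. Given $\mathcal F_{t-1}$, this equation has at most $j$ solutions in $\eta_t$. Since $\eta_t$ is independent of $\mathcal F_{t-1}$, its law is concentrated on at most $j$ points. For $j=1$ this contradicts $\operatorname{var}(\eta_t)=1$, and for $j=2$ it contradicts the hypothesis.

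For (iii), suppose that $(\eta_t-s_1)(\eta_t-s_2)=0$ a.s. Taking expectations gives $s_1s_2=-1$, so $\eta_t^2-1=(s_1+s_2)\eta_t$ a.s. The entries of $e_t$ are then linearly dependent, and $D=Ee_te_t'$ is singular. $\square$
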